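# A finite-sample F-bound for normal matched pairs and repeated measures with values missing completely at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient tests for means of incomplete paired data are usually calibrated by approximation or resampling, because their null distribution depends on the unknown covariance matrix. We prove finite-sample level bounds for one closed-form statistic. The data are multivariate normal and missing completely at random, and the linear hypothesis has any rank $q$. The number $n_c$ of complete cases must exceed $q+k$, where $k$ is the total dimension of the incomplete patterns. For arbitrary patterns, the $F_{q,n_c-q-k}$ critical value gives type-I error at most $\alpha$ once $n_c$ passes a threshold depending only on $(q,k,\alpha)$. We do not determine this threshold numerically. The bound is sharp, and missingness in a single arm is least favorable. For single-arm missingness the bound holds at every admissible sample size, up to a parameter-free correction. With 16 complete bivariate pairs, the nominal 5% test has type-I error at most 5.004%. Without normality, the test is asymptotically exact under finite second moments and has the local power of generalized least squares with known covariance.

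## 1 Introduction

In a matched pairs study, one or several endpoints are recorded twice on each subject, for instance in tumor and in normal tissue. Some subjects typically contribute only part of the measurements. Hotelling's test on the complete cases is then exact under normality, but it ignores the remaining subjects.

Tests that use these subjects have a long history [1–4]. The main obstacle is of Behrens–Fisher type: the distribution of a studentized efficient estimator depends on the covariance matrix. Practice therefore relies on approximate degrees of freedom [4, 5]. Exact distribution theory exists for a completely specified mean vector under two-step monotone missingness [6], but equality of two means is not such a hypothesis. Randomization tests are exact under exchangeability or random assignment [7, 8].

Amro, Pauly and Ramosaj [9] treat bivariate data with missingness in a single arm. They combine the means of the complete and incomplete cases in quadratic forms and prove that a parametric bootstrap is asymptotically correct. They name the multivariate case (MANOVA) as future work. The recent extension to functional data [10] also relies on bootstrap approximation.

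For two independent normal samples, a classical theorem gives more. Welch's statistic may be referred to the $t$-distribution of the smaller sample, whatever the variances [11, 12]. Our aim is a theorem of this kind for incomplete multivariate data. Two difficulties arise. The weights of the efficient estimator come from the same covariance estimate that studentizes it. Moreover, the conditional rejection probability is not convex in that estimate, so the classical proof fails.

We obtain two bounds for normal data that are missing completely at random (MCAR).

1. **Arbitrary patterns.** Beyond a threshold for the number of complete cases, the size of a plain $F$-test is at most $\alpha$, with no remainder term. The threshold does not depend on the covariance matrix or on the numbers of incomplete cases.
2. **Single-arm missingness.** The same $F$-tail, plus a parameter-free correction, bounds the type-I error at every sample size for which the $F$-distribution is defined.

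To our knowledge both bounds are new. The statistic has the form of Rao's covariance-adjusted statistic [13], whose exact $F$-distribution requires a Wishart covariance estimator. For incomplete data the estimator is not Wishart.

Section 2 introduces the model, and Section 3 the statistic and its asymptotics. Section 4 contains the finite-sample theorems. Section 5 compares the test with existing methods, and Section 6 evaluates the bound for the sample sizes of [9]. The proofs are given in the supplement.

## 2 Statistical Model and Hypotheses

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. with mean $\mu$ and covariance matrix $\Gamma\succ0$. Of these, $n_c$ are observed completely. The others form groups $g=1,\dots,m$ of sizes $n_g\ge1$. In group $g$ we observe $P_gX_j$, where $P_g$ consists of $d_g\ge1$ rows of $I_d$. The patterns need not be nested. We assume MCAR and condition on the pattern.

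For a $q\times d$ matrix $H$ of rank $q$, we test
$$H_0:\{H\mu=0\}\quad\text{against}\quad H_1:\{H\mu\ne0\}.$$
Put $k=d_1+\dots+d_m$, $r=q+k$ and $\nu=n_c-1$. The following is assumed throughout.

**Assumption 1.** $n_c\ge q+k+1$.

*Missingness in a single arm* means that $m=1$. The first $p$ coordinates are always observed, the others are missing for $n_u=n_1$ subjects, and $k=p$. The model of [9] has $d=2$, $p=q=1$ and $H=(1,-1)$. Its MANOVA version has $H=(I_p,-I_p)$.

Let $\bar X^{(c)}$ and $\hat\Gamma$ be the mean and the unbiased covariance estimator of the complete cases. Let $\bar X^{(g)}\in\mathbb R^{d_g}$ be the mean of group $g$. As in [9], we collect the means in one vector $Z=(Z_1^\top,Z_2^\top)^\top\in\mathbb R^r$:
$$Z_1=H\bar X^{(c)},\qquad Z_2=\big(P_g\bar X^{(c)}-\bar X^{(g)}\big)_{g=1}^m .$$
With $L=(H^\top,P_1^\top,\dots,P_m^\top)^\top$, its covariance matrix is
$$\Sigma=\Sigma(\Gamma)=\frac{L\Gamma L^\top}{n_c}+\operatorname{diag}\Big(0_{q\times q},\frac{P_1\Gamma P_1^\top}{n_1},\dots,\frac{P_m\Gamma P_m^\top}{n_m}\Big)\succ0 .$$
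We estimate it by $\hat\Sigma=\Sigma(\hat\Gamma)$. Matrices of order $r$ are partitioned like $Z$, and $\Sigma_{11\cdot2}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. The normal-theory information for $\mu$ and the noncentrality parameter are
$$\mathcal I=n_c\Gamma^{-1}+\sum_g n_gP_g^\top(P_g\Gamma P_g^\top)^{-1}P_g,\qquad \lambda=(H\mu)^\top(H\mathcal I^{-1}H^\top)^{-1}H\mu .$$

**Proposition 2.1.** *We have $\Sigma_{11\cdot2}=H\mathcal I^{-1}H^\top$. For normal data there is an invertible block upper triangular matrix $N$ such that $(NZ,N\hat\Sigma N^\top)$ is distributed as $(\xi,V)$, where*
$$\xi\sim\mathcal N_r\big((\delta^\top,0)^\top,I\big),\qquad V=\sum_{g=0}^mA_gSA_g^\top,\qquad \sum_{g=0}^mA_gA_g^\top=I_r. \tag{1}$$
*Here the $A_g$ are nonrandom $r\times r$ matrices, $|\delta|^2=\lambda$, and $\nu S\sim\mathcal W_r(\nu,I)$ is a Wishart matrix independent of $\xi$.*

## 3 Statistics and Asymptotics

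Consider the quadratic forms
$$Q_0=Z^\top\hat\Sigma^{-1}Z,\qquad Q_1=Z_2^\top\hat\Sigma_{22}^{-1}Z_2 .$$
Up to the choice of variance estimator, $Q_0$ is the Wald-type statistic of [9]. The form $Q_1$ is a version of Little's MCAR statistic [14]. Since $\mathbb EZ_2=0$ also under $H_1$, we subtract it and set
$$T=\frac{Q_0-Q_1}{1+Q_1/\nu}=\frac{\hat\theta^\top\hat\Sigma_{11\cdot2}^{-1}\hat\theta}{1+Q_1/\nu},\qquad \hat\theta=Z_1-\hat\Sigma_{12}\hat\Sigma_{22}^{-1}Z_2 . \tag{2}$$
We put $T=0$ if $\hat\Sigma$ is singular, which has probability zero for normal data. The test is
$$\varphi=\mathbf 1\{T>c_\nu\},\qquad c_\nu=\frac{\nu q}{n_c-r}\,F_{q,n_c-r;1-\alpha}.$$

This choice comes from the following classical fact [13].

**Rao's identity.** *If $Z\sim\mathcal N_r(0,\Sigma)$ and $\nu\hat\Sigma\sim\mathcal W_r(\nu,\Sigma)$ are independent, with $\Sigma\succ0$ and $\nu\ge r$, then (2) is distributed as $\nu\chi^2_q/\chi^2_{\nu-r+1}$.*

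Here and below, chi-square variables in a ratio are independent. Hwang and Sun [15] use the same adjustment in the generalized method of moments, where the Wishart law holds in a limit.

For single-arm missingness, let $U_j\in\mathbb R^p$ be the first arm and $Y_j=HX_j$. Regress $Y$ on $U$, with intercept, in the complete cases. Denote the slope matrix by $\hat\beta$, the scatter matrix of $U$ by $W_U$, and the residual scatter matrix by $W_e$. If $\bar U$ is the mean of all $n$ first arms, then
$$\hat\theta=\bar Y^{(c)}-\hat\beta^\top(\bar U^{(c)}-\bar U),\qquad T=\frac{n_c\nu}{1+J}\,\hat\theta^\top\Big(W_e+\frac{n_c}{n}\hat\beta^\top W_U\hat\beta\Big)^{-1}\hat\theta, \tag{3}$$
where $J=D^\top W_U^{-1}D$ and $D=(n_cn_u/n)^{1/2}(\bar U^{(c)}-\bar U^{(1)})$. In this case $\hat\theta$ is the normal maximum likelihood estimator.

The first result is routine and does not need normality.

**Theorem 3.1.** *Let $X_j-\mu$ have a fixed distribution with covariance $\Gamma\succ0$, and fix $H,P_1,\dots,P_m$. Let $n_c\to\infty$, with the $n_g\ge1$ varying arbitrarily, and let $\mu$ vary so that $\lambda\to\lambda_0<\infty$. Then $T$ converges in distribution to $\chi^2_q(\lambda_0)$. In particular, $\varphi$ is asymptotically exact.*

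## 4 Finite-Sample Critical Values

We begin with arbitrary patterns.

**Theorem 4.1.** *For all $q,k\ge1$ and $\alpha\in(0,1)$ there is $n_0=n_0(q,k,\alpha)$ such that the following holds for normal MCAR data with $n_c\ge n_0$.*

*(a) For every dimension $d$, every $\Gamma\succ0$, every $H$ of rank $q$, all patterns of total dimension $k$ and all group sizes $n_g\ge1$,*
$$\mathbb P_{H_0}(T>c_\nu)\le\alpha .$$

*(b) For each $\bar\lambda<\infty$ there is $C=C(q,k,\alpha,\bar\lambda)$ such that, whenever $\lambda\le\bar\lambda$,*
$$\big|\mathbb P(T>c_\nu)-\mathbb P\big(\chi^2_q(\lambda)>\chi^2_{q;1-\alpha}\big)\big|\le C/n_c .$$

*(c) No smaller critical value depending only on $(q,k,n_c,\alpha)$ satisfies (a). Indeed, consider single-arm missingness with $d=k+q$, and let the last $q$ columns of $H$ be linearly independent. Then the null distribution of $T$ tends to that of $\nu\chi_q^2/\chi^2_{n_c-r}$ as $n_u\to\infty$.*

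Part (b) compares $\varphi$ with the likelihood ratio test for known $\Gamma$. Taking $\lambda=0$ shows that the type-I error always lies in $[\alpha-C/n_c,\alpha]$.

A second-order expansion alone cannot prove (a), because its leading term vanishes as one approaches the least favorable case. We show that a small leading term forces $V$ to be close to a Wishart matrix, at a distance *linear* in that term. The remainder is then dominated by the leading term, uniformly over all designs.

For single-arm missingness we can treat every sample size. Let $\gamma_q$ be the standard normal measure and $\mathbb B$ the closed unit ball in $\mathbb R^q$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $b\in\mathbb R^q$, $M\succ0$ and $y\in\mathbb R$, put
$$\psi(b,M)=\Phi^{-1}\big(\gamma_q(b+M^{1/2}\mathbb B)\big),\qquad \eta(y)=\int_0^{\max(-y,0)}\{\phi(0)-\phi(u)\}\,du .$$
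Let $f=n_c-p-1$. Take independent variables $J\sim\chi^2_p/\chi^2_{f+1}$, $\zeta\sim\mathcal N_q(0,I)$ and $W\sim\mathcal W_q(f,I)$, and define
$$\rho(x)=\mathbb E\,\eta\Big(\psi\big(\sqrt J\,\zeta,\;x(1+J)W\big)\Big).$$
This number depends only on $(p,q,n_c,x)$. Only ellipsoids of Gaussian measure below $1/2$ contribute to it.

**Theorem 4.2.** *Consider normal MCAR data with missingness in a single arm, $n_c\ge p+q+1$ and $n_u\ge1$. For every $\Gamma\succ0$, every $H$ of rank $q$ and every $x>0$,*
$$\mathbb P_{H_0}(T>\nu x)\le\mathbb P\big(\chi^2_q/\chi^2_{n_c-p-q}>x\big)+\rho(x). \tag{4}$$
*For each $\alpha\in(0,1)$ the right side equals $\alpha$ at a unique $x^*$. Hence $\mathbf 1\{T>\nu x^*\}$ has level $\alpha$ at all these sample sizes. For fixed $p,q$ and $\alpha<1/2$ there are $C,C'>0$ with*
$$\rho(c_\nu/\nu)\le Ce^{-C'\sqrt{n_c}} .$$

For one contrast there is also a bound in closed form. Here $\operatorname{Be}$ denotes the beta function.

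**Corollary 4.1.** *In the setting of Theorem 4.2, let $q=1$ and $f\ge3$. Then*
$$\mathbb P_{H_0}(T>c_\nu)\le\alpha+\frac1{3\pi}\Big(\frac{f}{4F_{1,f;1-\alpha}}\Big)^{f/4}\frac{\operatorname{Be}\big(\frac{p+3}2+\frac f4,\frac{f-2}2\big)}{\operatorname{Be}\big(\frac p2,\frac{f+1}2\big)} .$$

Replacing $\hat\theta$ by $\hat\theta-\theta$ in (2) turns the level bounds into coverage bounds for a confidence ellipsoid for $\theta=H\mu$.

## 5 Comparison with existing methods

The relevant alternatives are as follows.

(a) *Approximate degrees of freedom* [4, 5, 16]. These aim at a size close to $\alpha$ and do not control the sign of the error.

(b) *Exact constructions of Scheffé–Bennett type* [17, 18]. These match subjects from different groups to create a Wishart matrix. The decision then depends on the matching. We use such a construction only inside the proof of Theorem 4.2.

(c) *Worst-case calibration.* One can maximize a simulated critical value over $\Gamma$, anew for each design. Alternatively, $V\succeq\lambda_{\min}(S)I$ in (1) shows that under $H_0$ the difference $Q_0-Q_1$ is stochastically smaller than $\chi_q^2/\lambda_{\min}(S)$. This elementary bound holds at every admissible sample size, but it inflates the critical value at order $n_c^{-1/2}$. The sharp value $c_\nu$ has inflation of order $n_c^{-1}$.

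(d) *The bootstrap tests of* [9]. Their quadratic forms also react to $Z_2$, which carries no signal. This costs power at first order.

**Proposition 5.1.** *In the bivariate model of [9], assume the conditions of Theorem 3.1 with $\lambda_0>0$ and $n_c/n\to\kappa_1\in(0,1)$. Then the limiting power of $\varphi$ is strictly larger than that of each of the three bootstrap tests of [9].*

## 6 Breast Cancer Study: Guaranteed Levels

The gene expression study analyzed in [9] has 16 complete pairs and 74 unpaired tumor samples. The main MCAR simulation tables of that paper use 10 or 30 complete pairs. Corollary 4.1, with $p=q=1$ and $\alpha=5\%$, gives the following bounds.

| $n_c$ | $F_{1,f;0.95}$ | Type-I error of $\varphi$ is at most |
|---|---|---|
| 10 | 5.318 | 5.03% |
| 16 | 4.600 | 5.004% |
| 30 | 4.196 | 5.0004% |

They hold for bivariate normal MCAR data with any variances, any correlation in $(-1,1)$ and any number of unpaired observations. For comparison, Table 2 in the arXiv version of [9] reports simulated rates between 5.0% and 7.2% for the bootstrap tests on normal data with $n_c=10$.

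## 7 Discussion and outlook

For normal MCAR data with sufficiently many complete cases, Rao's $F$ critical value is valid for every missingness pattern and every linear hypothesis. The worst case is a single arm with very many unpaired observations. The proof of Theorem 4.1(a) uses only representation (1), so it applies to any Gaussian model that can be brought to this form.

We have not proved that the uncorrected $F$ quantile is valid at *every* sample size. Whether $n_0=q+k+1$ suffices is open, and our proof gives no practical value of $n_0$. For small samples, the usable guarantees are those of Theorem 4.2 and Corollary 4.1, which concern a single arm.

The test estimates $\Gamma$ from the complete cases and spends $k$ degrees of freedom on the adjustment. With many patterns, or with incomplete cases that carry little information, it can therefore lose power to the complete-case test in small samples. All finite-sample statements require normality, and all results require MCAR.

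## Supplementary Material: Proofs

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $V\succ0$ of order $r$, let
$$N(V)=\begin{pmatrix}V_{11\cdot2}^{-1/2}&-V_{11\cdot2}^{-1/2}V_{12}V_{22}^{-1}\\0&V_{22}^{-1/2}\end{pmatrix},$$
so that $N(V)VN(V)^\top=I$. The statistic $T$ is unchanged under $(Z,\hat\Sigma)\mapsto(NZ,N\hat\Sigma N^\top)$ for every invertible block upper triangular $N$.

### Proof of Proposition 2.1

The entries of $Z_2$ span all linear unbiased estimators of zero based on the group means. The vector $Z_1-\Sigma_{12}\Sigma_{22}^{-1}Z_2$ is unbiased for $H\mu$ and uncorrelated with them. It is therefore the generalized least squares estimator, and its covariance matrix is $H\mathcal I^{-1}H^\top$.

Take $N=N(\Sigma)$ and write $L\Gamma L^\top=BB^\top$ with $B$ square. For normal data, $L\hat\Gamma L^\top$ is independent of $Z$ and distributed as $BSB^\top$. Let $\Pi_g$ be the coordinate projection onto the block of $Z$ that belongs to group $g$. Then (1) holds with $A_0=n_c^{-1/2}NB$ and $A_g=n_g^{-1/2}N\Pi_gB$. ∎

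### Proof of Theorem 3.1

The map $\Sigma(\cdot)$ is linear and order preserving, and $\hat\Gamma\to\Gamma$ in probability. Hence $N\hat\Sigma N^\top\to I$ in probability, where $N=N(\Sigma)$. The vector $NZ$ has bounded mean and identity covariance. Thus $T=|(NZ)_1|^2+o_P(1)$.

Now $(NZ)_1$ is the standardized generalized least squares estimator. After centering, it equals $\sum_jM_j\Gamma^{-1/2}(X_j-\mu)$ with $\sum_jM_jM_j^\top=I$. Since
$$P_g^\top(P_g\Gamma P_g^\top)^{-1}P_g\preceq\Gamma^{-1}\preceq\mathcal I/n_c,$$
we have $M_jM_j^\top\preceq I/n_c$ for all $j$. The Lindeberg–Feller theorem gives the claim. ∎

### Proof of Theorem 4.1

We work in representation (1), first with $\delta=0$. Constants $C$ depend only on $(q,k,\alpha)$. Put $\Delta=V-I$, with entries $\delta_{ij}$ and blocks $\Delta_{11},\Delta_{12}$. Then $\mathbb E\Delta=0$.

**Step 1: second moments.** Let $K_i$ be the matrix with columns $A_0^\top e_i,\dots,A_m^\top e_i$. The $(i,j)$ entry of $V$ is $\operatorname{tr}(K_i^\top SK_j)$, and the $K_i$ are orthonormal in the Frobenius inner product. For symmetric $A,B$,
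$$\nu\operatorname{Cov}(\operatorname{tr}AS,\operatorname{tr}BS)=2\operatorname{tr}AB. \tag{5}$$
For a unit vector $u$, put $K_u=\sum_iu_iK_i$. Then $u^\top Vu=\operatorname{tr}(K_uK_u^\top S)$, and $K_uK_u^\top$ is positive semidefinite with trace one. So for unit vectors $u,v$,
$$0\le\nu\,\mathbb E\big[(u^\top\Delta u)(v^\top\Delta v)\big]\le2 . \tag{6}$$
For $i\ne j$ and $u_\pm=(e_i\pm e_j)/\sqrt2$, we have $2\delta_{ij}=u_+^\top\Delta u_+-u_-^\top\Delta u_-$. Hence (6) gives
$$\nu\,\mathbb E\delta_{ij}^2\le1 . \tag{7}$$
If $\nu V\sim\mathcal W_r(\nu,I)$, the middle term of (6) equals $2(u^\top v)^2$, and (7) is an equality. Define
$$\varepsilon=\Big(1-\frac\nu2\mathbb E\delta_{11}^2\Big)+\sum_{j=2}^r\big(1-\nu\,\mathbb E\delta_{1j}^2\big).$$
Each summand is nonnegative.

**Step 2: a nearby Wishart matrix.** We show that there is a nonrandom orthogonal matrix $O$ such that $\tilde V=O^\top SO$ satisfies
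$$\|V-\tilde V\|\le87\,r\,\varepsilon\,\|S-I\| . \tag{8}$$

The matrix $K_1^\top K_1$ has trace one. By (5), its square has trace at least $1-\varepsilon$, so its largest eigenvalue is at least $1-\varepsilon$. Let $v$ be a corresponding unit eigenvector, and put
$$k_j=K_jv,\qquad R_j=K_j(I-vv^\top),\qquad \tau_j=\|R_j\|_F^2=1-|k_j|^2 .$$
Then $\tau_1\le\varepsilon$ and $K_iK_j^\top=k_ik_j^\top+R_iR_j^\top$. For $j\ge2$, orthogonality of $K_1$ and $K_j$ gives $|k_1^\top k_j|\le\sqrt{\tau_1\tau_j}$.

Write $\operatorname{sym}A=(A+A^\top)/2$. By (5) and (7), for $j\ge2$,
$$\begin{aligned}1-\varep<br>
\end{aligned}$$
the quantity $\nu\,\mathbb E\delta_{1j}^2$ lies in $[1-\varepsilon,1]$, and therefore
$$\begin{aligned}
1-\varepsilon&\le(\nu\,\mathbb E\delta_{1j}^2)^{1/2}=\sqrt2\,\|\operatorname{sym}(K_1K_j^\top)\|_F\\
&\le\big(|k_1|^2|k_j|^2+(k_1^\top k_j)^2\big)^{1/2}+\sqrt{2\tau_1\tau_j}\\
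&\le1-\tfrac12\tau_j+\tfrac52\sqrt{\tau_1\tau_j}\;\le\;1-\tfrac14\tau_j+\tfrac{25}4\tau_1 .
\end{aligned}$$
Thus $\tau_j\le29\varepsilon$ for all $j$.

The Gram matrix $\Xi=(\operatorname{tr}R_i^\top R_j)_{i,j}$ therefore satisfies $\|\Xi\|\le29r\varepsilon$. The square matrix $K=(k_1,\dots,k_r)$ has $K^\top K=I-\Xi$. Write $K=O(I-\Xi)^{1/2}$ with $O$ orthogonal. Then $\|K\|\le1$ and $\|K-O\|\le\|\Xi\|$. Finally,
$$V-I=K^\top(S-I)K+\big(\operatorname{tr}R_i^\top(S-I)R_j\big)_{i,j},$$
and the last matrix has norm at most $\|\Xi\|\,\|S-I\|$. Consequently $\|V-\tilde V\|\le3\|\Xi\|\,\|S-I\|$, which proves (8).

**Step 3: the conditional rejection probability.** Let $c=\chi^2_{q;1-\alpha}$, so that $c_\nu=c+O(1/\nu)$. In $\mathbb R^q\times\mathbb R^k$ consider the sets
$$\mathcal R_\nu=\{|y_1|^2>c_\nu(1+|y_2|^2/\nu)\},\qquad \mathcal R_\infty=\{|y_1|^2>c\}.$$
For fixed $V\succ0$, let $p_V$ be the density of $N(V)\xi$, and put $\Psi_\nu(V)=\int_{\mathcal R_\nu}p_V$. Then $\mathbb P(T>c_\nu)=\mathbb E\Psi_\nu(V)$. By Rao's identity, $\mathbb E\Psi_\nu(\tilde V)=\alpha$.

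The map $V\mapsto p_V$ is smooth in $L^1$. The $L^1$ norms of its derivatives up to order three are bounded by $C(\|V\|+\|V^{-1}\|)^C$. The same bounds hold for the derivatives of $\Psi_\nu$, uniformly in $\nu$. By dominated convergence,
$$\omega_\nu:=\|\Psi_\nu''(I)-\Psi_\infty''(I)\|\to0 .$$

We compute $\mathcal Q(\Delta)=\frac12\Psi_\infty''(I)[\Delta,\Delta]$. The first block $y_1$ of $N(I+\Delta)\xi$ has covariance matrix $I+E$, where
$$E=-\Delta_{11}+\Delta_{11}^2+2\Delta_{12}\Delta_{12}^\top+O(\|\Delta\|^3).$$
With $w=(1-2it)^{-1}$, the characteristic function of $|y_1|^2$ is
$$w^{q/2}\det\big(I-(w-1)E\big)^{-1/2}=w^{q/2}\Big[1+\frac{w-1}2\operatorname{tr}E+\frac{(w-1)^2}8\{(\operatorname{tr}E)^2+2\operatorname{tr}E^2\}+O(\|E\|^3)\Big].$$
This identifies the Taylor coefficients of its law. Let $g_j$ be the $\chi^2_j$ density at $c$. Since $\mathbb P(\chi^2_{j+2}>c)-\mathbb P(\chi^2_j>c)=2g_{j+2}$, we obtain
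$$\Psi_\infty(I+\Delta)=\alpha+g_{q+2}\operatorname{tr}E+\frac{g_{q+4}-g_{q+2}}4\{(\operatorname{tr}E)^2+2\operatorname{tr}E^2\}+O(\|\Delta\|^3).$$

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^q$. Use $g_{q+4}=g_{q+2}\,c/(q+2)$ and
$$(\operatorname{tr}\Delta_{11})^2+2\operatorname{tr}\Delta_{11}^2=q(q+2)\int(u^\top\Delta_{11}u)^2\,\sigma(du).$$
Collecting the quadratic terms, with $i,j\le q$ in the sums, gives
$$\frac{\mathcal Q(\Delta)}{g_{q+2}}=\frac{cq}4\int(u^\top\Delta_{11}u)^2\sigma(du)+\frac14\sum_i\delta_{ii}^2+\sum_{i<j}\delta_{ij}^2-\frac12\sum_{i<j}\delta_{ii}\delta_{jj}+2\|\Delta_{12}\|_F^2 .$$
By (6) and (7), the expectation of each term, including its sign, is largest in the Wishart case. Keep only the differences that come from $\delta_{11}^2,\delta_{12}^2,\dots,\delta_{1r}^2$. This yields
$$\mathbb E\mathcal Q(V-I)-\mathbb E\mathcal Q(\tilde V-I)\le-\frac{g_{q+2}\,\varepsilon}{2\nu}. \tag{9}$$

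**Step 4: the remainder.** Define
$$h(V)=\Psi_\nu(V)-\Psi_\nu(I)-\Psi_\nu'(I)[V-I]-\mathcal Q(V-I),$$
and put $\kappa=\max(\|S\|,\|S^{-1}\|)$. By (1), every $V'$ in the convex hull of $I,V,\tilde V$ has its eigenvalues in $[1/\kappa,\kappa]$ and satisfies $\|V'-I\|\le\|S-I\|$. Taylor's formula gives
$$\|h'(V')\|\le C\omega_\nu\|S-I\|+C\kappa^C\|S-I\|^2 .$$

Each fixed moment of $\sqrt\nu\,\|S-I\|$ and of $\kappa$ is bounded for large $\nu$. For $\|S^{-1}\|$ this holds because the diagonal entries of $S^{-1}$ are distributed as $\nu/\chi^2_{\nu-r+1}$. The mean value theorem, (8) and the Cauchy–Schwarz inequality now give
$$\mathbb E|h(V)-h(\tilde V)|\le\frac{C\varepsilon}{\nu}\big(\omega_\nu+\nu^{-1/2}\big).$$
The linear terms have mean zero. Together with (9),
$$\mathbb P_{H_0}(T>c_\nu)-\alpha\le\frac\varepsilon\nu\Big\{-\frac{g_{q+2}}2+C\big(\omega_\nu+\nu^{-1/2}\big)\Big\}.$$
The expression in braces does not depend on the $A_g$ and is negative for large $\nu$. This proves (a).

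**Step 5: parts (b) and (c).** The derivative bounds of Step 3 hold uniformly for $|\delta|^2\le\bar\lambda$. A first-order Taylor expansion therefore gives $\mathbb E\Psi_\nu(V)=\Psi_\nu(I)+O(1/\nu)$. Moreover,
$$\Psi_\nu(I)=\mathbb P\big(\chi_q^2(\lambda)>c_\nu(1+\chi_k^2/\nu)\big)=\mathbb P\big(\chi_q^2(\lambda)>c\big)+O(1/\nu),$$
because the noncentral densities are uniformly bounded on $[c/2,\infty)$. This proves (b).

In (c) the matrix $L$ is invertible. As $n_u\to\infty$, the pair $(Z,\hat\Sigma)$ converges in distribution to $\big(L(\bar X^{(c)}-\mu),\,L\hat\Gamma L^\top/n_c\big)$. Rao's identity applies to this limit. ∎

### Proof of Theorem 4.2

**Step 1: a convex majorant.** Let $\pi(b,M)=1-\gamma_q(b+M^{1/2}\mathbb B)$. Call a continuous function $\pi^*\ge\pi$ a *convex majorant* if it is jointly convex in $(b,M)$ and nonincreasing in $M$ for the Loewner order.

Ehrhard's inequality [19] states that for nonempty closed convex sets $K_0,K_1\subset\mathbb R^q$ and $a\in[0,1]$,
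$$\Phi^{-1}\gamma_q\big((1-a)K_0+aK_1\big)\ge(1-a)\,\Phi^{-1}\gamma_q(K_0)+a\,\Phi^{-1}\gamma_q(K_1).$$
The support function of $b+M^{1/2}\mathbb B$ in direction $u$ is $u^\top b+(u^\top Mu)^{1/2}$, which is concave in $(b,M)$. Hence $\psi$ is concave, and it is nondecreasing in $M$.

The function $\ell=1-\Phi+\eta$ equals $1-\Phi(y)$ for $y\ge0$ and $1/2-\phi(0)y$ for $y\le0$. It is convex and decreasing. Thus $\ell\circ\psi=\pi+\eta\circ\psi$ is a convex majorant.

In Steps 2–4 we prove that every convex majorant satisfies
$$\mathbb P_{H_0}(T>\nu x)\le\mathbb E\,\pi^*\big(\sqrt J\,\zeta,\;x(1+J)W\big). \tag{10}$$
By Hotelling's distribution,
$$\mathbb E\,\pi\big(\sqrt J\,\zeta,\;x(1+J)W\big)=\mathbb P\big(\chi^2_q/\chi^2_{f-q+1}>x\big), \tag{11}$$
so (10) implies (4).

**Step 2: representation of the data.** Under $H_0$, write $Y_j=\beta^\top(U_j-\mathbb EU_j)+e_j$. Here $U_j$ has covariance $\Gamma_1\succ0$, and $e_j\sim\mathcal N_q(0,\Gamma_2)$ is independent of $U_j$. The matrix $\Gamma_2$ may be singular. Put
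$$s=(n_c/n)^{1/2},\qquad t=(n_u/n)^{1/2},\qquad \Gamma_0=s^2\beta^\top\Gamma_1\beta .$$
Then $s^2+t^2=1$ and $\Gamma_0+\Gamma_2\succ0$. From (3),
$$\sqrt{n_c}\,\hat\theta=z-t(\hat\beta-\beta)^\top D,\qquad z=\sqrt{n_c}\,\{\beta^\top(\bar U-\mathbb EU_1)+\bar e^{(c)}\}\sim\mathcal N_q(0,\Gamma_0+\Gamma_2).$$

The vector $D\sim\mathcal N_p(0,\Gamma_1)$ is independent of $W_U\sim\mathcal W_p(\nu,\Gamma_1)$. Hence the variable $J$ in (3) is distributed as $\chi_p^2/\chi_{f+1}^2$. Define
$$W_+=W_U+DD^\top,\qquad o=W_+^{-1/2}D,\qquad \Lambda=(I-oo^\top)^{1/2},\qquad a=\Lambda^{-1}o .$$
Then $|o|^2=J/(1+J)$, $|a|^2=J$ and $(1+J)\Lambda^2\succeq I$. By the polar decomposition of a Gaussian matrix, $W_+\sim\mathcal W_p(\nu+1,\Gamma_1)$ is independent of $o$.

Put $G=\Lambda W_+^{1/2}(\hat\beta-\beta)$. By normal regression theory we may write $W_e=\mathcal E^\top\mathcal E$, where $G\in\mathbb R^{p\times q}$ and $\mathcal E\in\mathbb R^{f\times q}$ have i.i.d. $\mathcal N_q(0,\Gamma_2)$ rows. Moreover, $z,o,W_+,G,\mathcal E$ are mutually independent.

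The event $T\le\nu x$ is the event $z\in b+M^{1/2}\mathbb B$, where
$$b=tG^\top a,\qquad M=x(1+J)\big(\mathcal E^\top\mathcal E+s^2A^\top\Lambda^2A\big),\qquad A=W_+^{1/2}\beta+\Lambda^{-1}G .$$
In particular,
$$M\succeq x\big\{(1+J)\mathcal E^\top\mathcal E+s^2A^\top A\big\}. \tag{12}$$

**Step 3: coupling with a Wishart matrix.** Draw independently a uniformly distributed $(\nu+1)\times p$ matrix with orthonormal columns. Let $O$ consist of its first $f$ rows. Then $\|O\|\le1$ and $O\overset d=-O$. Also, $OW_+^{1/2}$ has i.i.d. $\mathcal N_p(0,\Gamma_1)$ rows and is independent of $o$. Put
$$B=\frac{s\,O\Lambda^{-1}}{\sqrt{1+J}},\qquad B_\perp=(I_f-BB^\top)^{1/2},\qquad h=-tB_\perp^{-1}Ba .$$
Since $\|B\|\le s$, we have $\|B_\perp^{-1}\|\le1/t$ and $|h|^2\le s^2J$.

Given all variables so far, draw $e'\sim\mathcal N_q\big(0,(s^2J-|h|^2)\Gamma_2\big)$. Define
$$\tilde{\mathcal E}=BG+B_\perp\mathcal E,\qquad \tilde b=b+\mathcal E^\top h+e',$$
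$$\tilde Y=sOW_+^{1/2}\beta+\sqrt{1+J}\,\tilde{\mathcal E}=sOA+\sqrt{1+J}\,B_\perp\mathcal E,\qquad \tilde M=x\tilde Y^\top\tilde Y .$$

Given $(o,O,W_+)$, the pair $(\tilde{\mathcal E},\tilde b)$ is centered normal. The rows of $\tilde{\mathcal E}$ are i.i.d. $\mathcal N_q(0,\Gamma_2)$, and $\tilde b\sim\mathcal N_q(0,J\Gamma_2)$. The two are uncorrelated because $tBa+B_\perp h=0$. This conditional law does not involve $(O,W_+)$. Therefore, given $o$,
$$\tilde b\sim\mathcal N_q(0,J\Gamma_2)\quad\text{and}\quad\tilde Y^\top\tilde Y\sim\mathcal W_q(f,\Omega)\quad\text{are independent}, \tag{13}$$
where $\Omega=\Gamma_0+(1+J)\Gamma_2\succ0$.

On the other hand, $h$ and the cross terms of $\tilde Y^\top\tilde Y$ are odd in $O$. Since $O^\top O\preceq I$ and $B_\perp^2\preceq I$, inequality (12) gives
$$\mathbb E[\tilde b\mid o,W_+,G,\mathcal E]=b,\qquad \mathbb E[\tilde M\mid o,W_+,G,\mathcal E]\preceq M. \tag{14}$$

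**Step 4: Jensen's inequality.** We may generate $z$ as $z'+z''$, where, given all other variables, the summands are independent and
$$z'\sim\mathcal N_q\Big(0,\frac{\Omega}{1+J}\Big),\qquad z''\sim\mathcal N_q\Big(0,\frac{J\,\Gamma_0}{1+J}\Big).$$
Indeed, the two covariance matrices add up to $\Gamma_0+\Gamma_2$.

With $\Theta=\sqrt{1+J}\,\Omega^{-1/2}$, the vector $\Theta z'$ is standard normal and independent of the rest. Apply (14) and Jensen's inequality conditionally on $(o,W_+,G,\mathcal E,z'')$:
$$\mathbb P_{H_0}(T>\nu x)=\mathbb E\,\pi\big(\Theta(b-z''),\Theta M\Theta\big)\le\mathbb E\,\pi^*\big(\Theta(\tilde b-z''),\Theta\tilde M\Theta\big).$$
By (13), given $o$, the last two arguments are independent. The first is $\mathcal N_q(0,JI)$, and the second is $x(1+J)$ times a $\mathcal W_q(f,I)$ matrix. This proves (10).

**Step 5: the size of the correction.** Write $\psi_-=\max(-\psi,0)$, so that $\eta\circ\psi\le\psi_-$. We use three elementary bounds:

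- $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$;
- $\gamma_q(b+K)\ge e^{-|b|^2/2}\gamma_q(K)$ for symmetric sets $K$;
- $\gamma_q(u\mathbb B)\ge\gamma_q(\mathbb B)\min(1,u)^q$.

They give
$$\psi_-\big(\sqrt J\zeta,\,x(1+J)W\big)^2\le J|\zeta|^2+C+q\log_+\frac1{x\lambda_{\min}(W)} . \tag{15}$$
We have $\mathbb E\sqrt J<\infty$ because $f\ge1$. Also, $1/\lambda_{\min}(W)\le\operatorname{tr}W^{-1}$, which is a sum of $q$ variables distributed as $1/\chi^2_{f-q+1}$. So $\rho(x)$ is finite. It is nonincreasing, and by dominated convergence it is continuous and tends to zero as $x\to\infty$. The first term on the right of (4) decreases strictly from one to zero. Hence $x^*$ exists and is unique.

Finally, let $x=c_\nu/\nu$ and $\alpha<1/2$. With $c=\chi^2_{q;1-\alpha}$ we have $\psi(0,cI)>0$. So there is $\epsilon>0$ such that $\psi(b,M)\ge0$ whenever $|b|\le\epsilon$ and $M\succeq(c-\epsilon)I$.

The event $\lambda_{\min}(xW)<c-\epsilon$ has probability at most $Ce^{-C'\nu}$. The event $J|\zeta|^2>\epsilon^2$ requires one of two things: either the denominator of $J$ is below $\nu/2$, or its numerator or $|\zeta|^2$ exceeds $\epsilon\sqrt{\nu/2}$. Its probability is therefore at most $Ce^{-C'\sqrt\nu}$. By (15), $\mathbb E\psi_-^2$ stays bounded as $\nu\to\infty$. The Cauchy–Schwarz inequality completes the proof. ∎

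### Proof of Corollary 4.1

For $q=1$, the function $\pi^*(b,M)=\ell(\sqrt M-b)+\ell(\sqrt M+b)$ is a convex majorant. We have $\eta(-u)\le\phi(0)u_+^3/6$. By (10) and (11) with $x=F_{1,f;1-\alpha}/f$, the type-I error exceeds $\alpha$ by at most
$$\frac{\phi(0)}3\,\mathbb E\Big(\sqrt J\,\zeta-\sqrt{x(1+J)W}\Big)_+^3 .$$
For $u\ge0$ we have $\mathbb E(\zeta-u)_+^3\le2\phi(0)e^{-u^2/2}$. Put $v=J/(1+J)$, which has the beta distribution with parameters $p/2$ and $(f+1)/2$. Integrating over $W\sim\chi_f^2$ bounds the excess by
$$\frac1{3\pi}\,\mathbb E\Big[\Big(\frac v{1-v}\Big)^{3/2}\Big(1+\frac xv\Big)^{-f/2}\Big].$$
Now use $1+x/v\ge2\sqrt{x/v}$ and evaluate the beta integral. ∎

### Proof of Proposition 5.1

Along subsequences, $N(\Sigma)Z$ converges to $\xi\sim\mathcal N_2\big((\pm\sqrt{\lambda_0},0)^\top,I\big)$. The three statistics of [9] converge to positive definite quadratic forms in $\xi$. Their bootstrap critical values depend on the data only through location-invariant covariance estimators. By Theorem 4.1 of [9], these values converge to the null quantiles.

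Each limiting test thus has level $\alpha$ and accepts on a bounded centered ellipse. Its power is the same for both signs. By the Neyman–Pearson lemma, the unique most powerful test against the equal mixture of the two alternatives rejects for large $|\xi_1|$. This test is the limit of $\varphi$, and its acceptance region is an unbounded strip. The inequality is therefore strict. ∎

## References

1. Lin PE. Procedures for testing the difference of means with incomplete data. *J Am Stat Assoc* 68 (1973).
2. Morrison DF. A test for equality of means of correlated variates with missing data on one response. *Biometrika* 60 (1973).
3. Lin PE, Stivers LE. On difference of means with incomplete data. *Biometrika* 61 (1974).
4. Little RJA. Inference about means from incomplete multivariate data. *Biometrika* 63 (1976).
5. Kenward MG, Roger JH. Small sample inference for fixed effects from restricted maximum likelihood. *Biometrics* 53 (1997).
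6. Romer MM, Richards DStP. Finite-sample inference with monotone incomplete multivariate normal data, III: Hotelling's $T^2$-statistic. *Stat Model* 13 (2013).
7. Amro L, Pauly M. Permuting incomplete paired data: a novel exact and asymptotic correct randomization test. *J Stat Comput Simul* 87 (2017).
8. Heß S, Schmidt PW. Don't drop the singletons: efficient inference for pairwise experiments with independent attrition. arXiv:2608.18973 (2026).
9. Amro L, Pauly M, Ramosaj B. Asymptotic-based bootstrap approach for matched pairs with missingness in a single arm. *Biom J* 63 (2021). Numbering refers to arXiv:1912.04902.
10. Baumeister M, Pauly M, Smaga Ł. Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208 (2026).
11. Hsu PL. Contribution to the theory of "Student's" $t$-test as applied to the problem of two samples. *Stat Res Mem* 2 (1938).
12. Mickey MR, Brown MB. Bounds on the distribution functions of the Behrens–Fisher statistic. *Ann Math Stat* 37 (1966).
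13. Rao CR. On some problems arising out of discrimination with multiple characters. *Sankhyā* 9 (1949).
14. Little RJA. A test of missing completely at random for multivariate data with missing values. *J Am Stat Assoc* 83 (1988).
15. Hwang J, Sun Y. Asymptotic F and t tests in an efficient GMM setting. *J Econometrics* 198 (2017).
16. James GS. Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. *Biometrika* 41 (1954).
17. Scheffé H. On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Ann Math Stat* 14 (1943).
18. Bennett BM. Note on a solution of the generalized Behrens–Fisher problem. *Ann Inst Stat Math* 2 (1951).
19. Ehrhard A. Symétrisation dans l'espace de Gauss. *Math Scand* 53 (1983).
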